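# How Much Shrinkage Is Enough? Exact Posterior Rates for Gambel Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous shrinkage priors are a standard tool for sparse regression, but for general designs their theory gives only sufficient conditions on the global scale. We determine, up to constants, the worst-case posterior error under the Gambel priors of De Iorio et al. (2025), for all hyperparameters, all scales and all sparsity levels. The design is deterministic, the dimension may be nearly exponential in the sample size, and the signals may be arbitrarily large. A necessary and sufficient condition for strong consistency follows. Neither the rate nor the condition involves the parameter that controls the singularity at zero. For tail index below two, which includes the Horseshoe, the rate has a regime that does not occur with orthogonal designs.

## 1 Introduction

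Estimating a sparse vector from noisy linear measurements is a basic task in statistics and signal processing. Consider the model
$$\mathbf y=\mathbf X\theta^*+\varepsilon,\qquad \varepsilon\sim\mathcal N_n(0,\mathbf I_n),$$
where $\mathbf X\in\mathbb R^{n\times p}$ is known and $\theta^*$ is *$s$-sparse*, i.e., has at most $s$ non-zero entries. Shrinkage priors such as the Horseshoe (Carvalho et al., 2010) treat the coefficients as independent draws from a heavy-tailed density with a small scale $\tau$. The user must choose the scale, the tails and the behaviour at the origin.

De Iorio et al. (2025) unify many such priors in the Gambel family, with parameters $q,a,b,\xi$, scale $\tau=\xi^{1/q}$ and tail index $\alpha=aq$. Building on Armagan et al. (2013) and Bai and Ghosh (2018), their Theorem 5 states strong posterior consistency for bounded signals when $\alpha>2$ and $\tau^2=C/(pn^\rho\log n)$, with $\rho>0$. It gives no rate and excludes the Horseshoe.

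The closest result on rates is due to Song and Liang (2023); see Zhang and Ghosh (2019) for a multivariate version. They obtain the squared rate $s\log p/n$ for polynomially bounded signals, provided that $\log(1/\tau)=O(\log p)$ and
$$\tau\lesssim (s\log p/n)^{1/2}\,p^{-1-(1+u)/\alpha}\quad\text{for some }u>0.\tag{1}$$
The dependence on the scale is much better understood for orthogonal designs (van der Pas et al., 2014; Ghosh and Chakrabarti, 2017; Song, 2020; Han, 2026; Wakayama, 2026), where the posterior at a given scale and noise level factorises. Necessary and sufficient conditions for consistency are known for $g$-priors (Sparks et al., 2015).

In this work we prove matching upper and lower bounds at every scale, for correlated designs with $p$ possibly much larger than $n$. The main difficulty arises for $\alpha\le2$, where a posterior draw may contain many spurious coefficients of moderate size, and prior mass estimates are too coarse to count them. We use the fact that the posterior, once averaged over the noise, is the prior multiplied by a log-concave function. Convexity then controls the effect of deleting spurious coefficients.

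## 2 Preliminaries

### 2.1 The prior

Fix $q,a,b>0$. Under the (unfolded) Gambel prior $\Pi$, the $\theta_j$ are independent copies of $\xi^{1/q}Z$, where $Z$ has density
$$f(z)\propto\int_0^\infty e^{-(\phi(q)|z|)^qv}\,v^{a+1/q-1}(1+v)^{-a-b}\,dv,\qquad \phi(q)^2=\frac{\Gamma(3/q)}{\Gamma(1/q)}$$
(De Iorio et al., 2025, Theorem 1). As $z\to\infty$, this integral has order $z^{-\alpha-1}$. As $z\downarrow0$, it has order $1$, $\log(1/z)$ or $z^{bq-1}$, according as $b>1/q$, $b=1/q$ or $b<1/q$. We use only the following consequences.

- **(P1)** $f$ is even and positive, decreases on $(0,\infty)$, and satisfies $f(z)\le Cf(2z)$.
- **(P2)** $f(z)\asymp z^{-\alpha-1}$ for $z\ge1$.
- **(P3)** $\mathbb P(|Z|\le z)\le Czf(z)$ for $0<z\le1$.

### 2.2 The design

The quantities $p,s,\xi,\mathbf X,\theta^*$ may depend on $n$, and $\log p=o(n)$ throughout. For a fixed $c_0\in(0,1]$, put
$$\ell=\log(e+p/n),\qquad k=\lfloor c_0n/\ell\rfloor.$$
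Let $\mathbf X_J$ consist of the columns indexed by $J$. We assume that, for fixed $\Lambda_{\min},\Lambda_{\max}>0$:

- **(D1)** $\lambda_{\min}(\mathbf X_J'\mathbf X_J/n)\ge\Lambda_{\min}^2$ whenever $1\le|J|\le k$.
- **(D2)** $\lambda_{\max}(\mathbf X_J'\mathbf X_J/n)\le\Lambda_{\max}^2\{1+|J|\log(ep/|J|)/n\}$ for all non-empty $J$.

For $p\le n$, both follow from the eigenvalue condition (L2) of De Iorio et al. For general $p$, they hold with probability $1-O(e^{-cn})$ if the rows are i.i.d., centred and uniformly sub-Gaussian, with covariance eigenvalues bounded away from zero and infinity. This follows from Vershynin (2012, Theorem 5.39) and a union bound.

**Remark 1.** For $p>n$, condition (H2) of De Iorio et al. asks for a lower eigenvalue bound on all sets of $n$ columns, together with an upper eigenvalue bound. If the sets may vary with $n$, no design satisfies it. Indeed, any $n+1$ columns have a unit null vector, with some entry $v_j^2\le1/(n+1)$. Deleting column $j$ leaves a set $J$ with $\lambda_{\min}(\mathbf X_J'\mathbf X_J/n)\le\|\mathbf X_j\|^2/n^2\to0$. We therefore work with (D1) and (D2).

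## 3 Consistency and exact rates

Put
$$t=\sqrt n\,\xi^{1/q},\qquad \bar t=\min(t,1),\qquad L=\log(e/\bar t),\qquad R=sL+V,$$
with $V$ as in Table 1. The term $sL$ is the cost of shrinking true signals, and $V$ is the cost of spurious coefficients. All proofs are in the Supplement.

*Table 1: The quantities $N$ and $V$.*

| Tail index | $N$ | $V$ |
|---|---|---|
| $\alpha>2$ | $p\bar t^{\,2}$ | $N$ |
| $\alpha=2$ | $p\bar t^{\,2}L$ | $N$ |
| $\alpha<2$ | $p\bar t^{\,\alpha}$ | $\min\{NL^{1-\alpha/2},\ n(N/n)^{2/(4-\alpha)}\}$ |

**Theorem 1.** *Let $q,a,b>0$ and assume (D1) and (D2). There are constants $c,C>0$, depending only on $q,a,b,c_0,\Lambda_{\min},\Lambda_{\max}$, such that for all large $n$, all $\xi>0$ and all $1\le s\le p$,*
$$c\min\Big(\frac Rn,1\Big)\le\sup_{\|\theta^*\|_0\le s}\mathbb E\int\min(\|\theta-\theta^*\|^2,1)\,\Pi(d\theta\mid\mathbf y)\le C\min\Big(\frac Rn,1\Big).\tag{2}$$
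*The lower bound remains true if the supremum is restricted to $\|\theta^*\|\le1$. Moreover, for $R\le r\le cn$,*
$$\sup_{\|\theta^*\|_0\le s}\mathbb E\,\Pi\big(\|\theta-\theta^*\|^2>Cr/n\mid\mathbf y\big)\le C\exp\{-\max(r/L,\ r^2/n)\}.\tag{3}$$

The posterior is *strongly consistent* along $(\theta_n^*)$ if $\Pi(\|\theta-\theta^*_n\|>\epsilon\mid\mathbf y)\to0$ almost surely for every $\epsilon>0$.

**Corollary 1.** *In the setting of Theorem 1, the posterior is strongly consistent along every sequence of $s_n$-sparse vectors if and only if*
$$N=o(n)\quad\text{and}\quad s_nL=o(n).\tag{4}$$
*If (4) fails, then even consistency in probability fails along some such sequence with $\|\theta_n^*\|\le1$.*

**Remark 2.** The scale of De Iorio et al. gives $t^2=Cn^{1-\rho}/(p\log n)$, so that $L=O(\log\max(n,p))$, and $N=o(n)$ if $\alpha>2$. Their sparsity assumptions then imply (4), and their bound on the signals is unnecessary. When $p=o(n)$, the first condition in (4) is automatic for every $\alpha$ and $\xi$.

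**Example 1.** The Horseshoe has $q=2$, $a=b=1/2$ and $\alpha=1$. For $\tau\le n^{-1/2}$,
$$\frac Rn=\frac{sL}{n}+\min\Big\{p\tau\sqrt{L/n},\ \big(p\tau/\sqrt n\big)^{2/3}\Big\}.$$
For $p\ge n$, consistency thus holds exactly when $\tau=o(\sqrt n/p)$ and $sL=o(n)$. In comparison, (1) requires $\tau$ to be smaller than $p^{-2}$. The first branch of the minimum agrees with the bounds of van der Pas et al. (2014) for normal means. The second can be of smaller order only if $p/n$ is unbounded.

## 4 Conclusion

The worst-case posterior rate depends on a Gambel prior only through $aq$ and $\xi^{1/q}$. The parameter $b$, which decides whether the density has a pole, affects only constants. This supports the numerical finding of De Iorio et al. that singular and non-singular priors perform alike.

We have taken the noise variance as known and $\xi$ as deterministic. In their narrower range of scales, Song and Liang (2023) allow an unknown variance and need eigenvalue bounds on smaller sets of columns. The exact rate with unknown variance is not addressed here.

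# Supplement

## S.1 Proofs

### S.1.1 Notation and tools

The constants $c,C$ may change from line to line, and $n$ is large. Put $A=\mathbf X/\sqrt n$, with columns $A_j$, and let $\beta=\sqrt n\theta$ and $\kappa=\Lambda_{\min}/2$. Then $\mathbf y=A\beta^*+\varepsilon$, and a priori the $\beta_j$ are independent copies of $tZ$. By (P2),
$$p\,\mathbb E\min(t^2Z^2,1)\asymp p\,\mathbb E[t^2Z^2;|tZ|\le1]\asymp N\qquad(t\le1).$$

We have $k\to\infty$, and $k\log(ep/k)\asymp n$ if $k\le p$. Hence (D2) gives $\|Av\|\le C\|v\|$ for $k$-sparse $v$. It also gives $\|A\|^2\le C(1+p/n)$.

For $z\in\mathbb R^n$ and $1\le m\le p$, let $O_m(z)$ index the $m$ largest of the $|\langle A_j,z\rangle|$, with ties broken by index. Put $n_m=\min\{n,m\log(ep/m)\}$. By (D2), for $i>m$ the $i$-th largest $\langle A_j,z\rangle^2$ is at most $2\Lambda_{\max}^2\|z\|^2\log(ep/i)/n_m$. Since $\sum_{i\le p}(ep/i)^{1/2}\le4p$, we get, with $0/0=0$,
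$$\sum_{j\notin O_m(z)}\exp\Big\{\frac{n_m\langle A_j,z\rangle^2}{4\Lambda_{\max}^2\|z\|^2}\Big\}\le4p,\qquad\text{and so}\qquad\frac1p\sum_{j\notin O_m(z)}e^{v\langle A_j,z\rangle}\le4e^{Cv^2\|z\|^2/n_m}\quad(v\in\mathbb R).\tag{S.1}$$

We use two classical results.

- The convolution of a log-concave function with a Gaussian density is log-concave (Prékopa, 1973).
- If $(Y_i)$ is a uniformly random permutation of fixed numbers and the $g_i\ge0$ are non-decreasing, then $\mathbb E\prod g_i(Y_i)\le\prod\mathbb Eg_i(Y_i)$. This is negative association (Joag-Dev and Proschan, 1983).

### S.1.2 The design on prior draws

For an index set $S$, let $G_S$ be the set of $\gamma$ supported on $S^c$ such that
$$\|A(v+\gamma)\|\ge\kappa\|v+\gamma\|\quad\text{for all }v\text{ supported on }S.$$
The next lemma adapts the splitting into large and small entries of Krahmer and Ward (2011). For related uses of multiscale conditions and of random permutations, see Oymak et al. (2018) and Chiclana (2026).

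**Lemma S.1.** *Let $|S|\le ck$. If $\gamma$ vanishes on $S$ and has i.i.d. symmetric entries on $S^c$, then with probability at least $1-3e^{-cn}$ we have $\gamma\in G_S$ and $\|A\gamma\|\le C\|\gamma\|$. Furthermore, every $\gamma\notin G_S$ supported on $S^c$ satisfies $\|A\gamma\|^2\le Cne^{3\ell}\gamma_\sharp^2$, where $\gamma_\sharp$ is its $\lfloor k/2\rfloor$-th largest absolute entry.*

*Proof.* The case $p\le k$ is immediate, so let $p>k$. Call $\zeta$ a *shuffle on $I$* if it arises from a fixed vector supported on $I$ by a uniform permutation of $I$ and independent random signs. We first show that, if $|I|\ge p/10$, $\|\zeta\|\le1$ and $\|\zeta\|_\infty^2\le3/k$, then
$$\mathbb Ee^{\langle z,A\zeta\rangle}\le e^{\sigma^2\|z\|^2/2}\quad\text{for all }z,\qquad\text{with }\sigma^2=C/n.\tag{S.2}$$

Split $A'z=h^{(1)}+h^{(2)}$ into its parts on and off $O_k(z)$. By (S.1), a randomly signed entry of $h^{(2)}$, chosen uniformly from $I$, is sub-Gaussian with variance proxy $C\|z\|^2/n$. Average over the signs of $\zeta$ and apply negative association to the permuted $|h_j^{(2)}|$. This gives $\mathbb Ee^{2\langle h^{(2)},\zeta\rangle}\le e^{C\|z\|^2/n}$.

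For $h^{(1)}$, apply negative association to the $|\zeta_j|$ instead. Since $\mathbb E\zeta_j^2\le10/p$, with $\delta=\min(1,4k/p)$ we get
$$\mathbb Ee^{2\langle h^{(1)},\zeta\rangle}\le\prod_j\big[1+\delta\{\cosh(2h^{(1)}_j\sqrt{3/k})-1\}\big].$$
Now $\log\{1+\delta(\cosh v-1)\}\le2v^2/\log(e/\delta)$. To see this, use $\log\cosh v\le|v|$ if $|v|\ge\frac12\log(e/\delta)$, and $\cosh v-1\le v^2e^{|v|}/2$ otherwise. As $\|h^{(1)}\|\le C\|z\|$ and $k\log(e/\delta)\ge cn$, the product is at most $e^{C\|z\|^2/n}$. Cauchy–Schwarz proves (S.2).

Averaging (S.2) over a Gaussian $z$ gives, for an orthogonal projection $Q$ of rank $d$,
$$\mathbb Ee^{v\|QA\zeta\|^2/2}\le(1-v\sigma^2)^{-d/2}\qquad(0\le v<\sigma^{-2}).\tag{S.3}$$

Condition on the ordered absolute entries of $\gamma$, and normalise $\|\gamma\|=1$ (the case $\gamma=0$ is trivial). Write $\gamma=h+\zeta$, where $h$ holds the $\lfloor k/2\rfloor$ largest entries, with ties broken at random. Given $h$ and its positions, $\zeta$ is a shuffle on a set $I$ with $|I|\ge p/4$, and (S.2) applies. By (S.3) with $Q=\mathbf I_n$, we have $\|A\gamma\|\le C$ except with probability $e^{-n}$.

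Now let $Q$ project onto the span of $Ah$ and the $A_j$, $j\in S$. Put $W=\sum_{i\ne j}\zeta_i\zeta_j\langle A_i,A_j\rangle$. For $v$ supported on $S$, (D1) gives
$$\|A(v+\gamma)\|^2\ge\tfrac12\|A(v+h)\|^2-2\|QA\zeta\|^2+\|A\zeta\|^2\ge2\kappa^2\|v+\gamma\|^2-2\|QA\zeta\|^2+W.$$
Thus $\gamma\notin G_S$ forces $2\|QA\zeta\|^2-W>\kappa^2$. The left side is at most $3\|A\|^2p\gamma_\sharp^2$. Hence $\|A\gamma\|^2\le C\|A\|^4p\gamma_\sharp^2$, which proves the last assertion.

By (S.3) and $|S|\le ck$, we have $\mathbb P(\|QA\zeta\|^2>\kappa^2/4)\le e^{-cn}$. To bound $W$, let $J$ be a uniform subset of $I$ of size $\lfloor|I|/2\rfloor$. Then
$$W=c_I\,\mathbb E_J\langle A\zeta_J,A\zeta_{I\setminus J}\rangle,\qquad 0<c_I\le4.$$
Given $J$ and the values allotted to it, the two halves are independent shuffles. Jensen's inequality, (S.2) and (S.3) give $\mathbb Ee^{-vnW}\le(1-16v^2n^2\sigma^4)^{-n/2}\le e^{Cv^2n}$ for small $v>0$. Therefore $\mathbb P(W<-\kappa^2/2)\le e^{-cn}$. ∎

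### S.1.3 Proof of Theorem 1: upper bounds

Let $R\le r\le c_1n$, where the small constant $c_1$ is chosen last. Let $S$ have $s$ elements and contain the support of $\beta^*$. If $t>1$, then $L=1$ and $V=p$, and we take $S=\{1,\dots,p\}$ and $s=p$ instead. In all cases,
$$sL\le r,\qquad p\bar t^{\,2}\le N\le r,\qquad \ell\le2L,\qquad r/L\le Cc_1k.\tag{S.4}$$
Write $u=\beta-\beta^*=u_S+\gamma$, with $\gamma$ supported on $S^c$. Let $\bar\Pi=\mathbb E\,\Pi(\cdot\mid\mathbf y)$ be the averaged posterior.

**Step 1: removing the size of the signal.** Put $g(z)=t^{-1}f((1+|z|)/t)$. The density of $tZ$ is at least $g(z)$ on $[z-1,z+1]$. Also
$$\mathbb P(|tZ-z|\le1)\le e^{CL}g(z).$$
For $|z|\ge2$ this follows from (P1). For $|z|<2$ it follows from (P1) and (P3) if $t\ge1$, and from $g(z)\ge ct^\alpha$ if $t<1$. Finally, (P1) gives $g(z+v)\le C(1+|v|)^Cg(z)$.

For $j\in S$, let $\mu_j$ be the prior law of $u_j$ divided by $g(\beta_j^*)$. It has density at least $1$ on $[-1,1]$, and $\mu_j([v-1,v+1])\le e^{CL}(1+|v|)^C$. Put $\mu=\bigotimes_{j\in S}\mu_j$. Summing over intervals and using the AM–GM inequality gives, for any fixed $c>0$ and all $w\in\mathbb R^S$,
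$$\int e^{-c\|v-w\|^2/L}\mu(dv)\le e^{Cr}(1+\|w\|^2/s)^{Cs}.\tag{S.5}$$

Let $\nu$ be the product of $\mu$ and the prior on $S^c$. The posterior of $u$ is $\mathrm{LR}(u,\varepsilon)\nu(du)/D(\varepsilon)$, where
$$\mathrm{LR}(u,z)=e^{\langle z,Au\rangle-\|Au\|^2/2},\qquad D(z)=\int \mathrm{LR}(u,z)\,\nu(du).$$
On $[-1,1]^p$, the measure $\nu$ dominates the product of Lebesgue measure on $S$ and the prior on $S^c$. This product is symmetric and has mass at least $e^{-CN}$. After normalisation it satisfies $\mathbb E\|Au\|^2\le C(s+N)$. Jensen's inequality, used as in Castillo et al. (2015), yields
$$D(z)\ge e^{-C(s+N)}\quad\text{for all }z,\qquad\text{and hence}\qquad\bar\Pi\le e^{C(s+N)}\nu.\tag{S.6}$$

**Step 2: sets of small prior probability.** For $J\subset S^c$, let $P_J$ project onto the span of the columns in $S\cup J$. By (S.4),
$$\sum_J\mathbb Ee^{\|P_J\varepsilon\|^2/4-3L|J|}\le2^{s/2}(1+\sqrt2e^{-3L})^p\le e^{Cr}.$$
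So the event
$$\Omega=\{\|P_J\varepsilon\|^2\le C(r+L|J|)\text{ for all }J\subset S^c\}$$
has probability at least $1-e^{-r}$. We claim that, for every measurable $B$,
$$\bar\Pi(\gamma\in B)\le e^{-r}+e^{Cr}\{\Pi(\gamma\in B)+e^{-cn}\}.\tag{S.7}$$

We may assume $t\le1$, since otherwise $\gamma=0$. Put $P=P_\emptyset$, and define $w$, supported on $S$, by $Aw=-PA\gamma$. Let $z=A(w+\gamma)$ and $\mathrm{LR}^\perp=e^{\langle\varepsilon,z\rangle-\|z\|^2/2}$, which has expectation one. Then
$$\mathrm{LR}(u,\varepsilon)\le e^{\|P\varepsilon\|^2-\|A(u_S-w)\|^2/4}\,\mathrm{LR}^\perp.$$
By (D1), (S.5) and (S.6), on $\Omega$,
$$\Pi(\gamma\in B\mid\mathbf y)\le e^{Cr}\int_BH\,\mathrm{LR}^\perp\,d\Pi,\qquad H=(1+\|w\|^2/s)^{Cs}.$$

Suppose $\gamma\in G_S$, so that $\|w\|\le\|z\|/\kappa$. If $\|z\|\ge4\|P_{S^c}\varepsilon\|$, then $H\,\mathrm{LR}^\perp\le He^{-\|z\|^2/4}\le e^{Cs}$. Otherwise, on $\Omega$, we have $\|w\|^2\le C(r+Lp)\le re^{CL}$, so $H\le e^{Cr}$. The integral over $B\cap G_S$, taken on $\Omega$, therefore has expectation at most $e^{Cr}\Pi(\gamma\in B)$.

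Off $G_S$, Lemma S.1 gives $\|w\|^2\le Cne^{3\ell}\gamma_\sharp^2$. A union bound gives $\Pi(\gamma_\sharp>v)\le(e^{C\ell}/v)^{\alpha\lfloor k/2\rfloor}$. Since $s/k$ is small,
$$\int_{G_S^c}H^2\,d\Pi\le e^{Cs\ell+Cs\log(en/s)}.$$
For small $c_1$, Cauchy–Schwarz and Lemma S.1 now give $\int_{G_S^c}H\,d\Pi\le e^{-cn}$. This proves (S.7).

**Step 3: reduction to a truncated norm.** Put
$$Y=\sum_j\min(\gamma_j^2,L),\qquad J=\{j:\gamma_j^2>L\},\qquad\gamma^\circ=\gamma_{J^c}.$$
Note that $\mathbb E_\Pi\exp\{\sum_j\min(\gamma_j^2,1)\}\le e^{CN}$. By Lemma S.1 and (S.7), except with $\bar\Pi$-probability $Ce^{-r}$,
$$\gamma\in G_S,\qquad\|A\gamma^\circ\|^2\le CY,\qquad\sum_j\min(\gamma_j^2,1)\le Cr.\tag{S.8}$$
We have $L|J|\le Y$ and
$$\langle\varepsilon,Au\rangle\le\|P_J\varepsilon\|^2+\|Au\|^2/4+\langle\varepsilon,(\mathbf I_n-P_J)A\gamma^\circ\rangle.$$
So, under (S.8), $\mathbb E[1_\Omega\mathrm{LR}(u,\varepsilon)]\le\exp\{C(r+Y)-\kappa^2\|u\|^2/4\}$. Integrate this against $\nu$ over $\|u\|^2>C'(r+Y)$, with $C'$ large, and use (S.5) and (S.6). We find that, except with $\bar\Pi$-probability $Ce^{-r}$,
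$$\|u\|^2\le C(r+Y)\le CrL.\tag{S.9}$$
If $t>1$, then $Y=0$ and (3) follows. From now on $t\le1$, and it remains to show that $Y\le Cr$.

**Step 4: convexity of the averaged posterior.** Let $\lambda=Mr/n$, where $M\ge1$ is fixed in Step 5. Take $c_1$ so small that $\lambda\le1/4$ and $\lambda^2n\le r$. Until $M$ is fixed, no constant $C$ depends on it.

Let $\bar\Pi_\lambda$ be the average of the same posterior under noise $\varepsilon'\sim\mathcal N_n(0,(1-\lambda)\mathbf I_n)$. The likelihood ratio of $\varepsilon$ to $\varepsilon'$ has second moment $\{1+\lambda^2/(1-2\lambda)\}^{n/2}$. Hence
$$\bar\Pi(B)^2\le e^{\lambda^2n}\,\bar\Pi_\lambda(B).\tag{S.10}$$
We have $\bar\Pi_\lambda(du)=e^{-U(Au)}\nu(du)$, where
$$e^{-U(z)}=e^{-\|z\|^2/2}\,\mathbb E\frac{e^{\langle\varepsilon',z\rangle}}{D(\varepsilon')}=e^{-\lambda\|z\|^2/2}\,\mathbb E\frac1{D((1-\lambda)z+\varepsilon')}.$$
The first expectation is a Laplace transform, so it is smooth and log-convex. The second is log-concave by Prékopa's theorem, because $D$ is log-convex. Together with (S.6), this gives
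$$\lambda\mathbf I_n\preceq\nabla^2U\preceq\mathbf I_n,\qquad U(z)\ge\tfrac\lambda2\|z\|^2-Cr,\qquad\|\nabla U\|^2\le2(U+Cr).\tag{S.11}$$
The last inequality follows by evaluating $U$ at $z-\nabla U(z)$.

**Step 5: deleting spurious coefficients.** Fix a threshold $\vartheta\ge1$ and put $\eta=\mathbb P(|tZ|>\vartheta)$. Then $\eta\le Ce^{-\alpha L}$, $p\eta\le Cr$ and $1-\eta\ge c$.

Generate the prior on $S^c$ as follows. Draw independent $\beta_j^0$ and $\beta_j^1$ from the law of $tZ$ conditioned on $|tZ|\le\vartheta$ and on $|tZ|>\vartheta$, respectively. Independently, include each $j$ in a set $J$ with probability $\eta$. For $I\subset S^c$, let $u^I$ equal $u_S$ on $S$, $\beta^1$ on $I$, and $\beta^0$ elsewhere. Then $u=u^J$. All measures above extend to this larger space with unchanged densities, and (S.10) still holds.

Put
$$m=\min(p,\lceil rL^2\rceil),\qquad n_*=\min(n,rL^2),\qquad T=\lceil L^6\rceil.$$
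For each $I$, let $z_I=\nabla U(Au^I)$ and $O(I)=O_m(z_I)$, and define
$$\chi_j(I)=\frac{n_*\langle A_j,z_I\rangle^2}{4\Lambda_{\max}^2\|z_I\|^2}\,1\{j\notin O(I)\}.$$
By (S.1), $\sum_je^{\chi_j(I)}\le5p$. We shall retain the elements of $J$ at which the gradient is large. They are found recursively:
$$I_0=\emptyset,\qquad I_{i+1}=I_i\cup(J\cap O(I_i)),\qquad \Xi_i=\sum_{j\in J\setminus I_i}\chi_j(I_i)\qquad(0\le i<T).$$

Let $\mathcal E$ be the event on which (S.8), (S.9) and the following hold, for suitably large constants:

1. $U(Au)\le Cr$.
2. $|I_T|\le C_2r/L$, and $\Xi_i\le Cr$ for all $i<T$.
3. $\|A(u-u^I)\|\ge\kappa\|u-u^I\|$ for all $I\subset J$ with $|I|\le C_2r/L$.

We check that $\bar\Pi(\mathcal E^c)\le Ce^{-r}$. By (S.5), $\nu(\|u_S\|^2\le CrL)\le e^{Cr}$. With (S.10), this settles item 1. With (S.6), it shows that for items 2 and 3 it suffices to bound the prior failure probability, given $u_S$, by $e^{-C'r}$ with $C'$ large.

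For item 2, condition also on $\beta^0,\beta^1$. The recursion inspects at most $Tm$ membership indicators, and the uninspected ones remain independent. Hence
$$\mathbb E_\Pi e^{\alpha L|I_T|/2}\le\exp(Tm\eta e^{\alpha L/2})\le e^{Cr},\qquad\mathbb E_\Pi e^{\Xi_i}\le e^{5p\eta}\le e^{Cr}.$$
Markov's inequality suffices, since $T\le e^{Cr}$.

For item 3, note that $u-u^I$ is the restriction to $(S\cup I)^c$ of $u-u^\emptyset$, which has i.i.d. symmetric entries on $S^c$. There are at most $e^{Cr}$ sets with $|I|\le C_2r/L$, because $\sum_Ie^{-2L|I|}\le e^r$. Lemma S.1 applies to each $S\cup I$ by (S.4). The failure probability is thus at most $e^{Cr-cn}$.

Now work on $\mathcal E$. By (S.9), (S.11) and item 1,
$$\|u-u^\emptyset\|^2\le4\|u\|^2\le C\min(rL,n).$$
The increments $u^{I_{i+1}}-u^{I_i}$ have disjoint supports, so one of them has squared norm at most $CrL/T$. Take the first such $i$, and put $I=I_i$ and $\omega=u-u^I$. That increment is $\omega_{O(I)}$. By (D2) and (S.4), $\|A_{O(I)}\|^2\le CL^3$, so $\|A\omega_{O(I)}\|\le C\sqrt r/L$. Applying Cauchy–Schwarz off $O(I)$, we obtain
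$$|\langle z_I,A\omega\rangle|\le C\|z_I\|\Big(\frac{\sqrt r}L+\|\omega\|\sqrt{\Xi_i/n_*}\Big)\le C\|z_I\|\sqrt r.\tag{S.12}$$

Convexity and (S.11) give $\|z_I\|^2/2\le U(Au)+|\langle z_I,A\omega\rangle|+Cr$. Hence $\|z_I\|^2\le Cr$. Insert this in the first inequality of (S.12), and use $1/n_*\le1/n+1/(rL^2)$ and $\|\omega\|^2\le CrL$:
$$|\langle z_I,A\omega\rangle|\le Cr/L+\Xi_i+C_3(r/n)\|\omega\|^2.$$
Fix $M$ with $M\kappa^2/2\ge C_3+1$. Strong convexity and item 3 yield
$$U(Au^J)-U(Au^I)\ge(r/n)\|\omega\|^2-\sum_{j\in J\setminus I}\chi_j(I)-Cr/L.\tag{S.13}$$

Under $\bar\Pi_\lambda$, given $(u_S,\beta^0,\beta^1)$, the set $J$ has probability $\pi(J)\propto\varrho^{|J|}e^{-U(Au^J)}$, where $\varrho=\eta/(1-\eta)$. Put $F=|J\setminus I|+(r/n)\|\omega\|^2$. On $\mathcal E$, (S.13) says that
$$\pi(J)e^F\le e^{Cr/L}\,\pi(I)\prod_{j\in J\setminus I}\varrho e^{1+\chi_j(I)}.$$
Summing the right side over all pairs $I\subset J$ gives
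$$\int_{\mathcal E}e^F\,d\bar\Pi_\lambda\le\exp(Cr/L+5e\varrho p).$$

Let $x=\min(L,n/r)$ and $K=r/x=\max(r/L,r^2/n)$, so that $K\ge1$. By Markov's inequality and (S.10), for $K\le v\le r$, except with $\bar\Pi$-probability $Ce^{-v}$, the event $\mathcal E$ holds and
$$|J|+(r/n)\|\omega\|^2\le C(p\eta+v).\tag{S.14}$$
If $\vartheta^2\le x$, this implies
$$\sum_{j\in J}\min(\gamma_j^2,L)\le\min\big\{L|J|,\ L|I|+2\vartheta^2|J|+2\|\omega\|^2\big\}\le Cx(p\eta+v).\tag{S.15}$$

**Step 6: summing over thresholds.** Take $\vartheta_i=2^{-i}\sqrt x$ and $v_i=2^iK\le r$, for all $i\ge0$ with $\vartheta_i\ge1$. Apply (S.15) at $i=0$ and (S.14) at $i\ge1$. Use (S.8) for the entries below the last threshold. Except with probability $C\sum_ie^{-2^iK}\le Ce^{-K}$,
$$Y\le Cr+C\sum_i\vartheta_i^2\{p\,\mathbb P(|tZ|>\vartheta_i)+2^iK\}\le Cr+Cp\,\mathbb E\min(t^2Z^2,x).$$
For $\alpha\ge2$, the last term is at most $CN$, because $x\le L$. For $\alpha<2$, it is at most $CNx^{1-\alpha/2}\le CV$, because $x\le\min(L,n/V)$. Thus $Y\le Cr$, and (S.9) proves (3).

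If $R\le c_1n$, integrating (3) gives
$$\int\min(\|u\|^2,n)\,d\bar\Pi\le CR+C\int_R^{c_1n}e^{-r/L}dr+Cne^{-c_1^2n}\le CR.$$
If $R>c_1n$, the upper bound in (2) is trivial. ∎

### S.1.4 Proof of Theorem 1: lower bound

Let $\mathcal R$ be the supremum of $\int\min(\|\beta-\beta^*\|^2,n)\,d\bar\Pi$ over $s$-sparse $\beta^*$ with $\|\beta^*\|^2\le n$. In this subsection, $D(z)=\int\mathrm{LR}(\beta,z)\,\Pi(d\beta)$. The argument for (S.6), with $S=\emptyset$, gives $D\ge e^{-CN}$ when $t\le1$.

**(a) $\mathcal R\ge c\min(N,n)$.** Let $\beta^*=0$, and let $C_4$ bound all $\|A_j\|^2$. Let $Z'$ have density proportional to $f(v/t)e^{-C_4v^2/2}$. Given $\mathbf y$ and the other coordinates, the density of $|\beta_j|$ relative to that of $|Z'|$ is proportional to $e^{(C_4-\|A_j\|^2)v^2/2}\cosh(hv)$ for some $h$. This is non-decreasing in $v\ge0$, so $|\beta_j|$ conditionally dominates $|Z'|$.

We have $\mathbb E\min(Z'^2,1)\ge cN/p$. For $t\le1$, this follows by restricting to $[-1,1]$. For $t>1$, use in addition
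$$\mathbb Ee^{-C_4t^2Z^2/2}\le C\,\mathbb P(|tZ|\le1)\le Ct^{-1}f(1/t),$$
which holds by (P1) and (P3). Conditioning on one coordinate at a time gives
$$\mathbb E[e^{-\|\beta\|^2/n}\mid\mathbf y]\le(\mathbb Ee^{-Z'^2/n})^p\le e^{-cN/n}.$$
Since $\min(v,n)\ge n(1-e^{-v/n})$, (a) follows.

**(b) $\mathcal R\ge cE$, where $E=\min(sL,n)$.** Fix a small $\delta>0$, and then a small $\delta'>0$. By (a), we may assume $N\le\delta'E$. Then $\bar t^{\,2}\le\delta'L$, so $L$ is as large as we wish.

Put $m=\min(s,\lceil n/L\rceil)$, so that $mL\ge E$ and $E/m\ge\min(L,n)/2$. Let $\beta^*$ have $m$ non-zero entries, each of absolute value $\sqrt{\delta E/m}\ge2$. By averaging over signs, we can arrange $\|A\beta^*\|^2\le C\delta E$.

On $B=\{\|\beta-\beta^*\|^2\le\delta E/8\}$, at least half of these $m$ coordinates have $|\beta_j|\ge1$. Thus $\Pi(B)\le2^m(Ct^\alpha)^{m/2}\le e^{-\alpha E/4}$. Write
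$$\Pi(B\mid\mathbf y)=\frac{\mathrm{LR}(\beta^*,\mathbf y)}{D(\mathbf y)}\int_B\frac{\mathrm{LR}(\beta,\mathbf y)}{\mathrm{LR}(\beta^*,\mathbf y)}\,\Pi(d\beta).$$
The two factors have expectations at most $e^{CN+\|A\beta^*\|^2}$ and $\Pi(B)$. By Cauchy–Schwarz,
$$\bar\Pi(B)\le\mathbb E\,\Pi(B\mid\mathbf y)^{1/2}\le e^{-\alpha E/16}\le e^{-\alpha/16}.$$
This proves (b), and with it the lower bound for $\alpha\ge2$.

**(c) $\mathcal R\ge c\min(V,n)$ for $\alpha<2$.** Put $x=\min\{L,(n/N)^{2/(4-\alpha)}\}$, so that $V=Nx^{1-\alpha/2}$ and $xV\le n$. By (a) and (b), we may assume $V\ge L$ and $x\ge x_0$, where the large constant $x_0$ is chosen last.

Let $\beta^*=0$, so that $\bar\Pi\le e^{CN}\Pi$. Apply Lemma S.1 with $S=\emptyset$, and (3) with $s=1$ and $r$ a large multiple of $V$. They show that
$$\mathcal A=\{\|\beta\|^2+\|A\beta\|^2\le CV\}\quad\text{satisfies}\quad\bar\Pi(\mathcal A^c)\le10^{-4}.$$

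We now insert one coefficient, in the spirit of the identity of Nguyen and Zessin (1979) for Gibbs processes. Define $D_{-j}$ like $D$, but with $\beta_j$ set to zero. A Gaussian shift shows that the density of $\beta_j$ under $\bar\Pi$ is
$$t^{-1}f(v/t)\;\mathbb E\frac{D_{-j}(\varepsilon)}{D(\varepsilon+vA_j)}.\tag{S.16}$$
Fix a small $\delta>0$ and a value $v$ with $\delta x\le v^2\le4\delta x$. Let $\iota$ be uniform on $\{1,\dots,p\}$ and independent of $\varepsilon$. We show that the ratio in (S.16), at $j=\iota$, is at least $c$ with probability at least $0.7$.

*The numerator.* The ratio $D_{-j}(\varepsilon)/D(\varepsilon)$ is the posterior mean of
$$\exp\{-\beta_j\langle A_j,\varepsilon-A\beta\rangle-\beta_j^2\|A_j\|^2/2\}.$$
On $\mathcal A$, the averages over $j$ of $\beta_j^2$ and $\langle A_j,A\beta\rangle^2$ are at most $CV(1/p+1/n)\le C$. Hence the exponent at $j=\iota$ is at least $-C$ with joint probability at least $0.95$. It follows that $D_{-\iota}(\varepsilon)\ge cD(\varepsilon)$ with probability at least $0.9$.

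*The denominator.* Put $m=\lceil VL\rceil$. Then $m/p\le CL^2e^{-\alpha L}<1$ and $n_m\ge xV\ge x^2$. Let $B_j=\{\beta\in\mathcal A:j\notin O_m(A\beta)\}$. We have
$$\frac{D(\varepsilon+vA_j)}{D(\varepsilon)}\,\Pi(B_j\mid\mathbf y=\varepsilon+vA_j)=\int_{B_j}e^{v\langle A_j,A\beta\rangle}\,\Pi(d\beta\mid\mathbf y=\varepsilon).$$
By (S.1), the right side has average at most $C$ over $j$. At $j=\iota$, it is therefore at most $10C$ with probability at least $0.9$.

To bound the posterior factor, draw $\beta$ from the posterior at $\mathbf y=\varepsilon+vA_\iota$, and compare with the experiment $\mathbf y=\varepsilon$. The likelihood ratio of $(\iota,\mathbf y)$ has second moment at most $e^{Cv^2}$. For small $\delta$ and large $x_0$, Cauchy–Schwarz gives
$$\mathbb P\{\iota\in O_m(A\beta)\}\le(e^{Cv^2}m/p)^{1/2}\le0.02.$$
By (S.1), the likelihood ratio of $\mathbf y$ alone has second moment
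$$p^{-2}\sum_{i,j}e^{v^2\langle A_i,A_j\rangle}\le e^{Cv^2}m/p+4e^{Cv^4/n_m}\le6.$$
So $\mathbb P(\beta\notin\mathcal A)\le(6\cdot10^{-4})^{1/2}<0.03$. Consequently $\Pi(B_\iota\mid\mathbf y=\varepsilon+vA_\iota)\ge1/2$ with probability at least $0.9$. The three events together prove the claim.

Let $Y'=\sum_j\beta_j^2\,1\{\delta x\le\beta_j^2\le4\delta x\}$. By (S.16) and (P2),
$$\int Y'\,d\bar\Pi\ge c\,pt^\alpha x^{1-\alpha/2}=cV,$$
with $c$ independent of $x_0$. It remains to truncate at $n$. Since $N\le(n/x)x_0^{\alpha/2-1}$,
$$\int e^{Y'/x}d\bar\Pi\le e^{CN}\int e^{Y'/x}d\Pi\le e^{C'N}\le e^{n/(2x)}.$$
Hence $\int(Y'-n)_+\,d\bar\Pi\le xe^{-n/(2x)}\le Ve^{-x_0/2}$, where we used $x_0\le x\le V\le n/x$. For large $x_0$, this proves (c). Parts (a)–(c) give the lower bound in (2). ∎

### S.1.5 Proof of Corollary 1

By Table 1, (4) is equivalent to $R=o(n)$. If it holds, apply (3) with $r$ a small fixed multiple of $n$. For each $\epsilon>0$, the expected posterior mass of $\{\|\theta-\theta^*\|>\epsilon\}$ is then exponentially small in $n$, hence summable. This gives almost sure convergence.

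If (4) fails, choose $s_n$-sparse $\theta_n^*$ with $\|\theta_n^*\|\le1$ attaining at least half the lower bound in (2). The expected posterior loss does not tend to zero. Since the loss is bounded, consistency in probability fails. ∎

## References

Armagan, A., Dunson, D. B., Lee, J., Bajwa, W. U. and Strawn, N. (2013). Posterior consistency in linear models under shrinkage priors. *Biometrika* 100, 1011–1018.

Bai, R. and Ghosh, M. (2018). High-dimensional multivariate posterior consistency under global-local shrinkage priors. *J. Multivariate Anal.* 167, 157–170.

Carvalho, C. M., Polson, N. G. and Scott, J. G. (2010). The horseshoe estimator for sparse signals. *Biometrika* 97, 465–480.

Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. *Ann. Statist.* 43, 1986–2018.

Chiclana, R. (2026). Randomly permuted orthogonal products and fast dimension reduction. arXiv:2608.18557.

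De Iorio, M., Heinecke, A., Franzolini, B. and Cabral, R. (2025). Singularities in Bayesian inference: crucial or overstated? arXiv:2501.06618.

Ghosh, P. and Chakrabarti, A. (2017). Asymptotic optimality of one-group shrinkage priors in sparse high-dimensional problems. *Bayesian Anal.* 12, 1133–1161.

Han, D. (2026). Higher order risk comparisons of oracle calibrated global local priors. arXiv:2610.24352.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.* 11, 286–295.

Krahmer, F. and Ward, R. (2011). New and improved Johnson–Lindenstrauss embeddings via the restricted isometry property. *SIAM J. Math. Anal.* 43, 1269–1281.

Nguyen, X. X. and Zessin, H. (1979). Integral and differential characterizations of the Gibbs process. *Math. Nachr.* 88, 105–115.

Oymak, S., Recht, B. and Soltanolkotabi, M. (2018). Isometric sketching of any set via the restricted isometry property. *Inf. Inference* 7; arXiv:1506.03521.

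Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 335–343.

Song, Q. (2020). Bayesian shrinkage towards sharp minimaxity. *Electron. J. Stat.* 14; arXiv:2004.05307.

Song, Q. and Liang, F. (2023). Nearly optimal Bayesian shrinkage for high-dimensional regression. *Sci. China Math.* 66; arXiv:1712.08964.

Sparks, D. K., Khare, K. and Ghosh, M. (2015). Necessary and sufficient conditions for high-dimensional posterior consistency under $g$-priors. *Bayesian Anal.* 10; arXiv:1509.01060.

van der Pas, S., Kleijn, B. and van der Vaart, A. (2014). The horseshoe estimator: posterior concentration around nearly black vectors. *Electron. J. Stat.* 8, 2585–2618.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

Wakayama, T. (2026). Oracle risk and inference on the error variance under adaptive Bayesian shrinkage. arXiv:2612.38493.

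Zhang, R. and Ghosh, M. (2019). Ultra high-dimensional multivariate posterior contraction rate under shrinkage priors. arXiv:1904.04417.
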